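# A Short Proof of Local Stabilization for a Rigid Body Payload Carried by Multiple Quadrotors

Claude

*Autonomous unpublished manuscript*

*This paper gives a short proof of the stability theorem of Goodarzi and Lee for quadrotors that carry a rigid body on flexible cables under fixed disturbances. Like the original, the result is local. It assumes that the hanging configuration is an equilibrium with a stabilizable linearization, that the commanded attitudes are uniformly nonsingular there, and that the heading rates are bounded. One dissipation inequality for proportional-integral feedback is applied to the payload and to each quadrotor, and the resulting bounds are added. For suitable gains this yields Lyapunov stability, bounded integral terms, and convergence of the tracking errors, now at an exponential rate.*

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ n_i$ | Number of quadrotors, and of links in the $i$-th cable |
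| $x_0,R_0,\Omega_0,m_0,J_0$ | Position, attitude, angular velocity, mass and inertia of the payload |
| $x_i,R_i,\Omega_i,m_i,J_i$ | The same quantities for the $i$-th quadrotor |
| $q_{ij},l_{ij},m_{ij}$ | Direction, length and mass of a link |
| $\rho_i$ | Attachment point of the $i$-th cable in the payload frame |
| $e_3,\ g$ | Downward unit vector and gravitational acceleration |
| $\hat{\ },\ \vee$ | The map $\hat ab=a\times b$ and its inverse |
| $\lVert\cdot\rVert$ | Euclidean norm, or the induced matrix norm |

## 1 Introduction

A load that is too heavy or too large for one quadrotor can be suspended from several. The vehicles, the cables and the load then form a single underactuated system, and a stability analysis must account for their coupling.

Geometric controllers have been developed for a quadrotor with integral action [2], for a point mass on a flexible cable [3], and for a rigid body on rigid links [4]. Goodarzi and Lee [1] combined a rigid payload, any number of quadrotors, flexible cables and fixed disturbances. Their main theorem [1, Proposition 3] states that suitable gains give stability, convergence of the tracking errors, and bounded integral terms. Later studies treat differential flatness of the model [5], a tethered bar under other PID laws by linearization [6], and elastic cables [7].

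The only earlier proof of this theorem known to the author is that of [1]. It builds two different Lyapunov functions, one with a cross term and one with a line integral of the saturation. It joins them through several matrix inequalities and concludes with the LaSalle–Yoshizawa theorem.

The proof given here rests on one observation. The payload loop and the attitude loops have the same proportional-integral form, and all of their first-order coupling terms enter through the control inputs. A single estimate therefore absorbs the thrust misalignment, the gyroscopic moments and the motion of the commanded attitude.

The ingredients of that estimate are known. The first two terms of the function (7) below are those of passivity-based PI control [8], which also underlies [1]. For a scalar integrator, the whole function is, up to weights, that of Kuang and Lin [9, Proposition 8], who credit Blinov. A related sum of proportional and integral variables appears in [10]. Domination of matched terms by high gain is classical [11, Ch. 14], and the combined attitude error follows [12]. The integrator drift is bounded as in the Lyapunov–Malkin theorem [13]. Each of these steps is proved below.

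In short, under the assumptions listed in the abstract: (i) one inequality replaces the separate analyses of [1], none of whose propositions is used; (ii) the local convergence is exponential; and (iii) the integrators may start from zero if the force disturbance obeys an explicit bound and its internal part is small. The gains are of the form used in [1], and they are specified as sufficiently large rather than numerically.

Section 2 describes the model, and Sections 3 and 4 construct the controller and state the results. An example follows in Section 5. The proof of the theorem consists of Appendices B and C.

## 2 Problem Formulation

### 2.1 Lagrangian

We use the model of [1]. The quadrotor and the link masses of the $i$-th cable are located at

$$x_{ij}=x_0+R_0\rho_i-\sum_{a>j}l_{ia}q_{ia},\qquad 0\le j\le n_i, \tag{1}$$

where $x_{i0}=x_i$ and $m_{i0}=m_i$. All masses and lengths are positive, and all inertia matrices are positive definite. Apart from the rotational energy of the quadrotors, which decouples, the kinetic and potential energies are

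$$T=\tfrac12m_0\|\dot x_0\|^2+\tfrac12\Omega_0\cdot J_0\Omega_0+\tfrac12\sum_{i,j}m_{ij}\|\dot x_{ij}\|^2,\qquad U=-ge_3\cdot\Big(m_0x_0+\sum_{i,j}m_{ij}x_{ij}\Big).$$

The $i$-th quadrotor is subject to a thrust $u_i=-f_iR_ie_3$, a moment $M_i$, and fixed disturbances $\Delta_{x_i},\Delta_{R_i}$. Dropping the index $i$ denotes stacking over all quadrotors.

The desired configuration is $x_0=x_{0_d}$, $R_0=I$, $q_{ij}=e_3$. The nominal thrusts are $u_{i_d}=-\big(m_0/n+\sum_{j\ge0}m_{ij}\big)ge_3$.

### 2.2 Euler–Lagrange equations

Near the desired configuration, write $R_0=\exp\hat\eta_0$ and $q_{ij}=\exp(\hat\xi_{ij})e_3$ with $\xi_{ij}\perp e_3$. This gives coordinates

$$\mathbf x=(x_0-x_{0_d},\eta_0,\xi_{ij})\in\mathbb R^D,\qquad D=6+2\sum_in_i.$$

Let $y(\mathbf x)=(x_1,\dots,x_n)$ and $W=U-u_d\cdot y$. The Lagrange–d'Alembert principle gives

$$\mathbf M(\mathbf x)\ddot{\mathbf x}+c(\mathbf x,\dot{\mathbf x})+\nabla W(\mathbf x)=y'(\mathbf x)^T(u-u_d+\Delta_x), \tag{2}$$

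where $c$ is quadratic in $\dot{\mathbf x}$. The mass matrix is positive definite, because $T=0$ puts the payload and every link $l_{ij}q_{ij}=x_{ij}-x_{i,j-1}$ at rest. With $z_0=(\mathbf x,\dot{\mathbf x})$, the equations of motion are therefore

$$\dot z_0=F(z_0)+G(z_0)(u-u_d+\Delta_x), \tag{3}$$

$$\dot R_i=R_i\hat\Omega_i,\qquad J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i+\Delta_{R_i}, \tag{4}$$

with $F$ and $G$ smooth near zero. Define

$$\mathbf B=y'(0)^T,\qquad \mathbb B=\begin{bmatrix}0\\ \mathbf M(0)^{-1}\end{bmatrix},\qquad G_0=G(0)=\mathbb B\mathbf B.$$

By (1), $\ker\mathbf B$ consists of the systems of vertical forces with zero resultant and zero moment. We call them *internal*; they exist whenever $n\ge4$. Let $\Pi$ be the orthogonal projection onto $(\ker\mathbf B)^\perp=\operatorname{range}G_0^T$.

## 3 Control System Design for the Simplified Dynamic Model

### 3.1 Linearized model

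In this section the thrusts are regarded as free inputs.

**Assumption 1.** $F(0)=0$, and the pair $(F'(0),G_0)$ is stabilizable.

This is the standing hypothesis of [1, Section 3.3], with controllability weakened to stabilizability. The following criterion is not needed for the theorem, but it shows that the hypothesis is easy to meet.

**Proposition 1.** *If $\sum_i\rho_i$ is a multiple of $e_3$ and the points $\rho_i$ are not collinear, then Assumption 1 holds.*

*Proof.* See Appendix A.

### 3.2 Proportional-integral control system

Call a triple of constant matrices $(H,G,P)$ *normalized* if $P=P^T>0$ and

$$H^TP+PH\le-2I,\qquad v^TG^TPGv\ge\|v\|^2\quad\text{for }v\in\operatorname{range}G^T. \tag{5}$$

By Assumption 1, choose $K_0$ such that $H_0=F'(0)-G_0K_0$ is Hurwitz. A large multiple $P_0$ of the solution of $H_0^TP+PH_0=-I$ makes $(H_0,G_0,P_0)$ normalized, since $G_0$ is injective on $\operatorname{range}G_0^T$.

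**Proposition 2.** *For each normalized triple there is a constant $C$ with the following property. Let $k\ge C$, and let $z(t)$ and $a(t)\in\operatorname{range}G^T$ satisfy*

$$\dot z=Hz+G(h-kr)+p,\qquad \dot a=ks,\qquad\text{where }s=G^TPz,\quad r=s+a, \tag{6}$$

*for some signals $h,p$. Then the function*

$$\mathcal V=z^TPz+\|a\|^2+\|r\|^2 \tag{7}$$

*satisfies*

$$\dot{\mathcal V}\le-\|z\|^2-\frac k2\|r\|^2+C\Big(\frac{\|h\|^2}{k}+\|p\|^2\Big). \tag{8}$$

*Proof.* See Appendix B.

## 4 Control System Design for the Full Dynamic Model

### 4.1 Control inputs

The controller is that of [1]. The ideal thrusts $A=(A_1,\dots,A_n)$ are

$$A=u_d-Kz_0-K_z\operatorname{sat}_\sigma(e_{\mathbf x}),\qquad \dot e_{\mathbf x}=\mathbb B^TP_0z_0, \tag{9}$$

where $K=[K_{\mathbf x},K_{\dot{\mathbf x}}]$ and $\operatorname{sat}_\sigma$ clips each component to $[-\sigma,\sigma]$.

Given smooth unit heading commands $b_{1_i}(t)$, the commanded attitude $R_{i_c}$ has third column $-A_i/\|A_i\|$. Its first column is the normalized projection of $b_{1_i}$ onto $A_i^\perp$. Thus $R_{i_c}$ is a smooth function of $(A_i,b_{1_i})$ wherever $A_i\times b_{1_i}\ne0$. Set

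$$\hat\Omega_{i_c}=R_{i_c}^T\dot R_{i_c},\qquad E_i=R_{i_c}^TR_i,\qquad \omega_i=E_i^T\Omega_{i_c},$$

$$e_{R_i}=\tfrac12(E_i-E_i^T)^\vee,\qquad e_{\Omega_i}=\Omega_i-\omega_i,\qquad \Psi_i=\tfrac12\operatorname{tr}[I-E_i].$$

The inputs are

$$f_i=-A_i\cdot R_ie_3, \tag{10}$$

$$M_i=-k_Re_{R_i}-k_\Omega e_{\Omega_i}-k_Ie_{I_i}+\omega_i\times J_i\omega_i+J_iE_i^T\dot\Omega_{i_c},\qquad \dot e_{I_i}=e_{\Omega_i}+c_2e_{R_i}. \tag{11}$$

As in [1], $\Omega_{i_c}$ and $\dot\Omega_{i_c}$ are exact derivatives along the motion. This creates no algebraic loop, since $\dot A$ and $\ddot A$ involve the attitudes and angular velocities but not the moments. We regard $(z_0,e_{\mathbf x},E_i,e_{\Omega_i},e_{I_i})$ as the state.

The gain $K_z$ is a $3n\times D$ matrix, as required by the product $\mathbf BK_z$ in the proof of [1]. The text of [1] prints a single $3\times D$ block for all vehicles. That reading admits no equilibrium with zero tracking error when two vehicles have different horizontal disturbances.

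**Assumption 2.** For some positive constants $\delta,\beta,\mu$, and for all $i$ and $t\geq 0$,

$$\|\Delta_x\|,\ \|\Delta_R\|\le\delta,\qquad \|\dot b_{1_i}\|\le\beta,\qquad \|(u_{i_d}-\Delta_{x_i})\times b_{1_i}\|\ge\mu.$$

The bound $\delta$ need not be small. The last condition says that the controller is uniformly well defined at the equilibrium thrust $u_d-\Delta_x$. The proof in [1] takes for granted that $R_{i_c}$ exists and that $\Omega_{i_c}$ is bounded. Here both facts are derived from Assumption 2.

### 4.2 Controller gains

Let $\lambda=\max\{1,\|J_1\|,\dots,\|J_n\|\}$. For two positive parameters $\kappa$ and $\nu$, take

$$K=K_0+\kappa G_0^TP_0,\quad K_z=\kappa^2\mathbf B^T+N,\quad k_R=k_\Omega=\lambda\nu,\quad k_I=\lambda\nu^2,\quad c_2=1. \tag{12}$$

The matrix $\mathbb A=F'(0)-G_0K$ satisfies $\mathbb A^TP_0+P_0\mathbb A\le-2I$. Hence $P_0$ is a Lyapunov matrix for $\mathbb A$, as [1] prescribes.

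The matrix $N$ handles internal forces. It vanishes on $\operatorname{range}\mathbf B$ and maps $\ker\mathbf B^T$ into $\ker\mathbf B$. It is chosen as follows.

- If $D\ge3n$, then $\dim\ker\mathbf B^T\ge\dim\ker\mathbf B$, and we take $N$ onto $\ker\mathbf B$. This case includes every system with at most six vehicles or at least two links per cable. The formula for the equilibrium in [1] presupposes it.
- If $D<3n$, we take $N$ with $(I-\Pi)\Delta_x$ in its range. This is possible because $\operatorname{rank}\mathbf B\le2n+3<D$.

In both cases $e_{\mathbf x}^*=K_z^+\Delta_x$ solves $K_ze_{\mathbf x}^*=\Delta_x$, where $K_z^+$ is the pseudoinverse. We choose $\sigma>1+\|K_z^+\|\delta$.

### 4.3 Stability

**Proposition 3.** *Under Assumptions 1 and 2, there exist gains of the form (12) such that the state with zero tracking errors, $E_i=I$, $e_{\mathbf x}=e_{\mathbf x}^*$ and $e_{I_i}=\Delta_{R_i}/k_I$ is an equilibrium of (3), (4), (9)–(11), and:*

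*(i) this equilibrium is stable in the sense of Lyapunov;*

*(ii) for all initial states in a neighborhood $\mathcal D_0$ of it, the errors $e_{R_i},e_{\Omega_i},\mathbf x,\dot{\mathbf x}$ converge to zero exponentially;*

*(iii) for the same initial states, $e_{I_i}$ and $e_{\mathbf x}$ are uniformly bounded;*

*(iv) if $\|\Delta_x\|\le\mu/3$ and $\|(I-\Pi)\Delta_x\|<\varepsilon$, then $\mathcal D_0$ contains every state with zero integral terms and sufficiently small $\mathbf x,\dot{\mathbf x},\Psi_i,e_{\Omega_i}$. Here $\varepsilon>0$ depends only on the mechanical data, $K_0,P_0,\delta$ and $\mu$.*

*If $D\ge3n$, the gains depend on the disturbances and headings only through $\delta,\beta,\mu$. Otherwise they may also depend on $(I-\Pi)\Delta_x$.*

*Proof.* See Appendix C.

Parts (i)–(iii) are the theorem of [1]. The argument there is also local, and it is also centered at the integrator values that cancel the disturbances. Part (iv) is additional, and it is the only part that uses the bound on $\Delta_R$.

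## 5 Example

Consider the four-quadrotor system of [1, Section 5.1]. It has $m_0=0.5$ kg, $m_i=0.755$ kg, five links of $0.01$ kg per cable, and $\rho_i=(\pm0.3,\pm0.4,-0.1)$ m. Proposition 1 gives Assumption 1, and $D=46\ge3n$.

Each nominal thrust has magnitude $f_d\approx9.1$ N. For horizontal headings with bounded rates and $\|\Delta_x\|\le f_d/4$, Assumption 2 holds with $\mu=3f_d/4$, so that $\|\Delta_x\|\le\mu/3$. A disturbance common to all vehicles has no internal part. For such a disturbance, part (iv) gives convergence from small tracking errors with the integrators started at zero.

## 6 Conclusions

Under Assumptions 1 and 2, the local stability theorem of [1] follows from one dissipation inequality used $n+1$ times. The exponential rate also bounds every component of $e_{\mathbf x}$. A Lyapunov term built from $\mathbf BK_z$ cannot do this alone, since that matrix is singular. No claim is made about large initial errors, or about the particular gains used in the simulations of [1].

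## Appendix A: Proof for Proposition 1

Substituting (1) into $W$ gives

$$W=\frac{m_0g}{n}\,e_3\cdot R_0\sum_i\rho_i-\sum_i\sum_{j\ge1}T_{ij}l_{ij}\,e_3\cdot q_{ij},\qquad T_{ij}=\Big(\frac{m_0}n+\sum_{a\ge j}m_{ia}\Big)g>0.$$

This is stationary at $\mathbf x=0$ when $\sum_i\rho_i$ is vertical, so $F(0)=0$.

The Hautus test [14] states that a pair is controllable if no left eigenvector of its state matrix annihilates its input matrix. Since $\mathbf M(0)$ and $W''(0)$ are symmetric, it suffices to show that

$$\big(\zeta^2\mathbf M(0)+W''(0)\big)v=0,\qquad y'(0)v=0,\qquad \zeta\in\mathbb C,$$

imply $v=0$. We propagate along each cable, in the spirit of [5].

Let $d_{ij}$ be the first-order horizontal displacement of $x_{ij}$ along $v$. The $d_{ij}$ with $j<n_i$, together with the payload displacement $(\delta x_0,\eta_0)$, are linear coordinates for $v$. All masses of a cable share the vertical displacement of its attachment point.

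The link $ij$ contributes $\frac12k_{ij}\|d_{ij}-d_{i,j-1}\|^2$ to the quadratic part of $W$, where $k_{ij}=T_{ij}/l_{ij}>0$. Therefore

$$\zeta^2m_{ij}d_{ij}=k_{i,j+1}(d_{i,j+1}-d_{ij})-k_{ij}(d_{ij}-d_{i,j-1}),\qquad0\le j<n_i,$$

with the last term absent for $j=0$. The condition $y'(0)v=0$ makes $d_{i0}$ and all vertical displacements of the cables vanish. By induction on $j$, every $d_{ij}$ vanishes. Thus $\delta x_0+\eta_0\times\rho_i=0$ for all $i$. As the $\rho_i$ are not collinear, $\eta_0=\delta x_0=0$, and hence $v=0$. ∎

## Appendix B: Proof for Proposition 2

Differentiating (7) along (6) gives

$$\begin{aligned}\dot{\mathcal V}={}&z^T(H^TP+PH)z-2k\big(s\cdot r-a\cdot s+r^TG^TPGr-r\cdot s\big)\\&+2s\cdot h+2z^TPp+2r^TG^TP(Hz+Gh+p).\end{aligned}$$

We have $r-a=s$ and $r\in\operatorname{range}G^T$. By (5), the bracket multiplying $-2k$ is at least

$$\|s\|^2+\|r\|^2-r\cdot s\ \ge\ \tfrac12(\|s\|^2+\|r\|^2).$$

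Hence, for a constant $c$ depending only on the triple,

$$\dot{\mathcal V}\le-2\|z\|^2-k(\|s\|^2+\|r\|^2)+c\big[\|z\|\|r\|+(\|z\|+\|r\|)\|p\|+(\|s\|+\|r\|)\|h\|\big].$$

By Young's inequality, the last term is at most

$$\|z\|^2+\frac k4(\|s\|^2+\|r\|^2)+C'\Big(\|r\|^2+\|p\|^2+\frac{\|h\|^2}k\Big),$$

where $C'$ depends only on $c$. This gives (8) with $C=4C'$. ∎

## Appendix C: Proof for Proposition 3

We write each loop in the form (6) and add the estimates (8). The parameters are chosen in the order: $\varepsilon$ small, $\kappa$ large, $\nu$ large. Constants $C$ depend only on the mechanical data, $K_0,P_0,\delta$ and $\mu$. Constants $C_\kappa$ may also depend on $\kappa,N,\beta$, but not on $\nu$.

### C.1 Error variables and domain

For the payload and links, use the triple $(H_0,G_0,P_0)$ with $k=\kappa$. Split the uncompensated force as

$$K_ze_{\mathbf x}-\Delta_x=\kappa a_0+\tau,\qquad a_0=\kappa\mathbf B^Te_{\mathbf x}-\frac{\Pi\Delta_x}\kappa,\qquad \tau=Ne_{\mathbf x}-(I-\Pi)\Delta_x.$$

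Then $a_0\in\operatorname{range}G_0^T$ and $G_0\tau=0$.

For the $i$-th quadrotor, use $k=\nu$, $a_i=(k_Ie_{I_i}-\Delta_{R_i})/\nu$, and

$$z_i=\begin{bmatrix}e_{R_i}\\e_{R_i}+e_{\Omega_i}\end{bmatrix},\quad H_i=\begin{bmatrix}-I&I\\-J_i^{-1}&-J_i^{-1}\end{bmatrix},\quad G_i=\begin{bmatrix}0\\J_i^{-1}\end{bmatrix},\quad P_i=\lambda\begin{bmatrix}I&0\\0&J_i\end{bmatrix}.$$

This triple is normalized, because $H_i^TP_i+P_iH_i=-2\lambda I$ and $G_i^TP_iG_i=\lambda J_i^{-1}\ge I$.

Define $s_i,r_i,\mathcal V_i$ by (6) and (7) for $0\le i\le n$, and let $\mathcal V=\sum_{i=0}^n\mathcal V_i$. For $i\ge1$ we have $s_i=\lambda(e_{R_i}+e_{\Omega_i})$. So (9), (11) and (12) give $\dot a_0=\kappa s_0$ and $\dot a_i=\nu s_i$.

We work in the domain

$$\mathcal D=\Big\{\mathcal V<\Big(\frac\mu{2\kappa}\Big)^2,\quad\|\tau\|<2\varepsilon,\quad\|e_{\mathbf x}\|_\infty<\sigma,\quad\Psi_i<1\Big\}.$$

In $\mathcal D$ the saturation is inactive, $\|z_i\|\le C/\kappa$ for all $i$, and $\kappa\|r_0\|\le\mu/2$. By (9) and (12),

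$$A-(u_d-\Delta_x)=-K_0z_0-\kappa r_0-\tau. \tag{13}$$

The right side has norm at most $3\mu/4$ for small $\varepsilon$ and large $\kappa$. Hence

$$\|A_i\|\le C,\qquad\|A_i\times b_{1_i}\|\ge\mu/4, \tag{14}$$

and the controller is smooth on $\mathcal D$.

The rotation angle $\theta_i$ of $E_i$ is less than $\pi/2$, since $\Psi_i=1-\cos\theta_i<1$. Therefore

$$\|E_i-I\|=2\sin(\theta_i/2)\le\sqrt2\sin\theta_i=\sqrt2\,\|e_{R_i}\|. \tag{15}$$

### C.2 Error dynamics of the payload and links

By (3), (13) and $G_0\tau=0$, the state $z_0$ satisfies (6) with

$$h_0=u-A,\qquad p_0=F(z_0)-F'(0)z_0+\big(G(z_0)-G_0\big)(h_0-K_0z_0-\kappa r_0-\tau).$$

By (10), $u_i$ is the orthogonal projection of $A_i=-\|A_i\|R_{i_c}e_3$ onto the line through $R_ie_3$. So $\|u_i-A_i\|\le\|A_i\|\|E_i-I\|$. Using (14), (15), Taylor's theorem and $\|z_i\|\le C/\kappa$, we obtain

$$\|h_0\|\le C\sum_{i\ge1}\|z_i\|,\qquad\|p_0\|\le C(\varepsilon+1/\kappa)\|z_0\|+C\|r_0\|. \tag{16}$$

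### C.3 Attitude error dynamics

From (4), $\dot E_i=E_i\hat e_{\Omega_i}$, and so $\dot\omega_i=-e_{\Omega_i}\times\omega_i+E_i^T\dot\Omega_{i_c}$. With (11) and (12), this yields

$$\dot e_{R_i}=\tfrac12\big(E_i\hat e_{\Omega_i}+\hat e_{\Omega_i}E_i^T\big)^\vee,\qquad J_i\dot e_{\Omega_i}=-\nu r_i+\gamma_i,$$

where $\gamma_i=\omega_i\times J_i\omega_i-\Omega_i\times J_i\Omega_i+J_i(e_{\Omega_i}\times\omega_i)$. Thus $z_i$ satisfies (6) with

$$h_i=\gamma_i+J_i\dot e_{R_i}+2e_{R_i}+e_{\Omega_i},\qquad p_i=(\dot e_{R_i}-e_{\Omega_i},\,0).$$

By (3) and (14), $\|\dot z_0\|\le C$, so (9) gives $\|\dot A\|\le C_\kappa$. The pair $(A_i,b_{1_i})$ lies in the compact set (14), on which $R_{i_c}$ is smooth. Hence $\|\omega_i\|=\|\Omega_{i_c}\|\le C_\kappa$.

Since $\Omega_i=\omega_i+e_{\Omega_i}$, it follows that $\|\gamma_i\|\le C_\kappa\|e_{\Omega_i}\|$. Also $\|p_i\|\le\|E_i-I\|\|e_{\Omega_i}\|$. With (15), we conclude that

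$$\|h_i\|\le C_\kappa\|z_i\|,\qquad\|p_i\|\le(C/\kappa)\|z_i\|. \tag{17}$$

### C.4 Lyapunov analysis of the complete system

Insert (16) and (17) into (8) and add. In $\mathcal D$,

$$\begin{aligned}\dot{\mathcal V}\le{}&-\big(1-C(\varepsilon+1/\kappa)^2\big)\|z_0\|^2-\Big(\frac\kappa2-C\Big)\|r_0\|^2\\&-\sum_{i\ge1}\Big[\Big(1-\frac C\kappa-\frac{C_\kappa}\nu\Big)\|z_i\|^2+\frac\nu2\|r_i\|^2\Big].\end{aligned}$$

Choose $\varepsilon$, then $\kappa$, then $\nu$, so that all four coefficients are at least $1/2$. Since $a_i=r_i-G_i^TP_iz_i$, we have $\mathcal V_i\le C(\|z_i\|^2+\|r_i\|^2)$. So $\dot{\mathcal V}\le-2\alpha\mathcal V$, with $\alpha>0$ independent of $\varepsilon,\kappa,\nu$.

Moreover $\|\dot e_{\mathbf x}\|\le C\sqrt{\mathcal V}$ by (9). As long as a solution remains in $\mathcal D$, it therefore satisfies

$$\mathcal V(t)\le e^{-2\alpha t}\mathcal V(0),\qquad\|e_{\mathbf x}(t)-e_{\mathbf x}(0)\|\le C\sqrt{\mathcal V(0)}\le C/\kappa. \tag{18}$$

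Define the open set

$$\mathcal D_0=\mathcal D\cap\{\|\tau\|<\varepsilon,\ \|e_{\mathbf x}\|_\infty<\sigma-1\}.$$

In choosing $\kappa$, require also that $\|e_{R_i}\|\le1/2$ in $\mathcal D$, and that (18) limit the change of $e_{\mathbf x}$ to $1/2$ and the change of $\tau$ to $\varepsilon/2$. Then a solution starting in $\mathcal D_0$ stays in a compact subset of $\mathcal D$. It exists for all $t\ge0$, and (18) holds throughout.

The state named in the proposition has $\mathcal V=0$ and $\tau=0$, and it lies in $\mathcal D_0$ by the choice of $\sigma$. By (18) it is an equilibrium.

The function $\mathcal V$ is continuous, and it bounds a positive multiple of the squares of all tracking errors and of $\|e_{I_i}-\Delta_{R_i}/k_I\|$. The first inequality of (18) controls these variables, and the second controls $e_{\mathbf x}$. This proves (i), (ii) and (iii).

For (iv), require in addition $\nu\ge9\kappa\delta/\mu$. When the tracking errors and the integral terms are zero, we have $\|\tau\|=\|(I-\Pi)\Delta_x\|<\varepsilon$ and

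$$\mathcal V=\frac{2\|\Pi\Delta_x\|^2}{\kappa^2}+\frac{2\|\Delta_R\|^2}{\nu^2}\le\frac{20}{81}\frac{\mu^2}{\kappa^2}<\Big(\frac\mu{2\kappa}\Big)^2.$$

This state lies in the open set $\mathcal D_0$, which proves (iv). Apart from the choice of $N$ when $D<3n$, all choices involved the disturbances and headings only through $\delta,\beta,\mu$. ∎
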